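# Conditioning Matters: Exact Divergence Thresholds of SparsignSGD in the Presence of Saturation and Worker Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude-aware sparsification was introduced to repair signSGD on heterogeneous data. Its guarantees require every gradient entry to stay within the range of the compressor, while its implementation lets large entries saturate. We determine how far the guarantees extend to the saturated compressor when the local objectives are smooth and strongly convex. For every number of workers $M\ge3$ other than four and every sample size $K$, we find the exact condition number $\kappa_{M,K}$ at which majority vote loses global stability. Above it, the iterates escape to infinity even with exact gradients and quadratic objectives that share one minimizer. The threshold decreases with participation, from $3+2\sqrt2$ for one sampled worker to $3$ in the limit of many. The same thresholds hold for plain signSGD. With error feedback at the server, the threshold is $3+2\sqrt2$ for every sample size and every number of ternary local steps. Below it, the $O(1/\sqrt T)$ rate holds without bounded gradients.

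## 1 Introduction

Exchanging gradients is a major cost of distributed training. SignSGD with majority vote (Bernstein et al., 2018) reduces this cost to one bit per coordinate, but it can fail when the workers hold different data (Chen et al., 2020a).

Jin et al. (2023) address this failure with the *sparsign* compressor, which transmits the sign of an entry $g_i$ with probability $B|g_i|$. They analyze two algorithms. SparsignSGD takes a majority vote among sampled workers. EF-SparsignSGD uses ternary local steps and error feedback at the server, and converges at rate $O(1/\sqrt T)$ without a gradient dissimilarity bound.

Both analyses need $B|g_i|\le1$ along the whole trajectory. The implementation instead fixes $B$ and rounds larger probabilities to one, which is justified as a form of gradient clipping (Remarks 7 and 8 of that paper). No fixed $B$ avoids rounding from all starting points, even for quadratic losses. In this work, we determine when the rounding is safe. The contributions are as follows.

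1. We derive an explicit threshold $\kappa_{M,K}$ on the local condition number. Below it, SparsignSGD is stable from every initial point and in every dimension.
2. We show that the threshold is exact by constructing quadratics with a common minimizer on which the iterates diverge. As a consequence, polling all workers can turn a convergent method into a divergent one.
3. We show that the exact threshold of EF-SparsignSGD is $3+2\sqrt2$. Below it, saturation needs to be excluded only at the optimum. Above it, no fixed choice of parameters gives global stability.

## 2 Related Works

**Sign-based Methods:** Bernstein et al. (2018) and Safaryan & Richtárik (2021) analyze majority vote when individual signs are likely to be correct. Chen et al. (2020a) and Jin et al. (2020; 2023) randomize the signs to handle heterogeneity. Paz et al. (2026) compute the robustness coefficient of a single vote by counting the workers needed to reverse it. Our upper bound uses a similar count.

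**Counterexamples:** Karimireddy et al. (2019) confine signSGD to a line on a least-squares problem with rank-one components. Chen et al. (2020a) exploit the gap between the mean and the median of the local gradients. Jiang et al. (2026) prove an error floor for three workers with unbiased random signs. These are the closest negative results we know, and they rely on degenerate losses or on conflicting local minimizers. Our examples need neither, diverge to infinity, and match a stability theorem. For oscillating counterexamples to momentum methods, see Lessard et al. (2016).

**Clipping and Saturated Systems:** Chen et al. (2020b) and Koloskova et al. (2023) study the bias of norm clipping. Entrywise saturation is classical in control. Albertini & D'Alessandro (1996) study planar stability, and Blondel et al. (2001) embed computations in saturated systems. From control theory we borrow separable Lyapunov functions (Kaszkurewicz & Bhaya, 2000) and tracking by relays (Utkin, 1992). We handle error feedback with the virtual iterates of Stich et al. (2018) and Karimireddy et al. (2019).

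## 3 Problem Setup

The $M$ workers minimize $F(w)=\frac1M\sum_m f_m(w)$ over $\mathbb R^d$. Each gradient evaluation $g_m=\nabla f_m(w;\xi)$ is unbiased and uses a fresh mini-batch $\xi$. In round $t$, the server draws a uniformly random set $S^{(t)}$ of $K$ workers. Unmarked norms are Euclidean or spectral, and $\operatorname{sign}(0)=0$.

**Definition 1 (Saturated Compressor).** Entry $i$ of $\operatorname{sparsign}(g,B)$ equals $\operatorname{sign}(g_i)$ with probability $\min\{1,B|g_i|\}$, and equals $0$ otherwise. The case $B=\infty$ is the deterministic sign.

SparsignSGD performs the update
$$w^{(t+1)}=w^{(t)}-\eta\operatorname{sign}\Big(\sum_{m\in S^{(t)}}\operatorname{sparsign}(g_m^{(t)},B)\Big).$$

**Assumption 1 (Conditioning).** Every $f_m(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2 (Gradients at the Optimum).** At the minimizer $w^*$ of $F$, we have $\|\nabla f_m(w^*;\xi)\|_\infty\le\zeta$ for all $m$ and $\xi$.

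Assumption 2 holds for some $\zeta$ whenever the datasets are finite. Put
$$\kappa=\frac L\mu,\qquad \lambda=\frac{L+\mu}2,\qquad \delta=\frac{\kappa-1}{\kappa+1}.$$
The standard co-coercivity inequality (Nesterov, 2004, Theorem 2.1.12) can be written as
$$\Big\|\frac{\nabla f_m(w;\xi)-\nabla f_m(w^*;\xi)}{\lambda}-(w-w^*)\Big\|\le\delta\|w-w^*\|.\tag{1}$$

## 4 The Stability Threshold of Ternary-based Majority Vote

Suppose that $s$ workers hold the vote $+1$ and the others hold $-1$. The expected outcome of the sampled vote is
$$\Phi_K(s)=\sum_{n=0}^K\operatorname{sign}(2n-K)\frac{\binom sn\binom{M-s}{K-n}}{\binom MK}.$$
This function is nondecreasing in $s$, with $\Phi_K(M-s)=-\Phi_K(s)$ and $\Phi_K(M)=1$.

**Definition 2 (Threshold).**
$$\theta_{M,K}=\min_{M/2<s\le M}\frac{s}{M(1+\Phi_K(s))},\qquad \kappa_{M,K}=\frac{1+\sqrt{\theta_{M,K}}}{1-\sqrt{\theta_{M,K}}}.$$

Thus $\kappa<\kappa_{M,K}$ if and only if $\delta^2<\theta_{M,K}$.

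**Lemma 1.** *We have*
$$\frac12=\theta_{M,1}\ge\theta_{M,2}\ge\dots\ge\theta_{M,M}=\frac{\lfloor M/2\rfloor+1}{2M}>\frac14.$$
*Moreover, $\theta_{M,K}(1+\Phi_K(s))\le s/M$ for all $0\le s\le M$.*

Table 1: Values of $\kappa_{M,K}$.

| | $K=1,2$ | $K=3$ | $K=5$ | $K=M$ |
|---|---|---|---|---|
| $M=3$ | 5.83 | 3.73 | – | 3.73 |
| $M=5$ | 5.83 | 4.44 | 3.42 | 3.42 |
| $M\to\infty$ | 5.83 | 5 | 4.65 | 3 |

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\kappa<\kappa_{M,K}$. Let $\gamma=1-\delta^2/\theta_{M,K}$. For every $B\in(0,\infty]$, $\eta>0$ and $w^{(0)}$, SparsignSGD satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|w^{(t)}-w^*\|^2\le\frac{\|w^{(0)}-w^*\|_3^3}{\gamma\eta T}+\frac{2d}{\gamma^2}\Big(\eta+\frac{8(\zeta+1/B)}{\lambda}\Big)^2.$$

**Remark 1.** The limiting error does not depend on the initial point, which is what we mean by global stability. For signSGD with a common minimizer ($B=\infty$, $\zeta=0$), the choice $\eta=T^{-1/3}$ gives convergence to $w^*$ at rate $O(T^{-2/3})$.

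Our main result is the converse.

**Theorem 2.** *Let $M\ge3$, $M\ne4$, $1\le K\le M$ and $L/\mu>\kappa_{M,K}$. There exist quadratics $f_1,\dots,f_M$ on some $\mathbb R^d$, all minimized at $0$ and with Hessian eigenvalues in $[\mu,L]$, together with a point $x^\circ$ and constants $\rho,c_0>0$, such that the following holds.*

*Fix any $B\in(0,\infty]$ and any bounded sequence of learning rates $\eta_t>0$. Run SparsignSGD with exact gradients from any point with $\|w^{(0)}-Rx^\circ\|_\infty\le\rho R$. With probability tending to one as $R\to\infty$,*
$$\|w^{(t)}\|_\infty\ge c_0\Big(R+\sum_{k<t}\eta_k\Big)\qquad\text{for all }t\ge0.$$

**Remark 2.** The formula for $\theta_{M,K}$ comes from a budget. Take $w^*=0$. By (1), the mean squared deviation of the workers from $w$ is at most $\delta^2\|w\|^2$. Reversing $s$ workers on coordinate $i$ costs $(s/M)w_i^2$, and the coordinate then moves outward at mean speed $\Phi_K(s)$. Otherwise it moves inward at speed one. To hold it in place, the reversal must be active for a fraction $1/(1+\Phi_K(s))$ of the time.

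The difficulty is to realize this time-sharing with $M$ fixed symmetric matrices. Reversing half of the workers on all coordinates at once would require $\delta^2\ge1/2$. Our construction instead uses a cascade in which each group of coordinates is held away from zero by a faster oscillating group.

**Remark 3.** Without saturation, a larger sampling probability improves the bound on wrong aggregation (Jin et al., 2023, Remark 3). With saturation, it can destroy convergence. For every $\kappa\in(3,3+2\sqrt2)$, Theorem 2 gives an instance on which full participation diverges. On the same instance, sampling one worker converges to the optimum from every initial point. This follows from Theorem 3 below with $K=\tau=B_g=1$ and no server compression.

## 5 EF-SparsignSGD with Local Updates

In EF-SparsignSGD, each selected worker starts from $w_m^{(t,0)}=w^{(t)}$ and takes $\tau$ steps
$$w_m^{(t,c+1)}=w_m^{(t,c)}-\eta_L\operatorname{sparsign}(g_m^{(t,c)},B_l).$$
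It then sends
$$\Delta_m^{(t)}=\operatorname{sparsign}\Big(\sum_{c<\tau}\operatorname{sparsign}(g_m^{(t,c)},B_l),\,B_g\Big).$$
Let $\bar\Delta^{(t)}$ be the average message, and let $\tilde e^{(0)}=0$. The server computes
$$\tilde g^{(t)}=\mathcal C(\bar\Delta^{(t)}+\tilde e^{(t)}),\qquad \tilde e^{(t+1)}=\bar\Delta^{(t)}+\tilde e^{(t)}-\tilde g^{(t)},\qquad w^{(t+1)}=w^{(t)}-\eta\eta_L\tilde g^{(t)}.$$
Here $\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$ and some $\alpha\in(0,1]$. Write $h=\eta\eta_L$ and $\beta=\min\{1,\tau B_g\}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\kappa<3+2\sqrt2$, $B_l\zeta\le1$ and $\tau B_g\le1$. Let $\gamma=\frac12-\delta^2$ and $r=1/(\lambda B_l)$. There is an absolute constant $C$ such that, for every $K$ and $w^{(0)}$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|w^{(t)}-w^*\|^2\le C\left[\frac{\|w^{(0)}-w^*\|_3^3+r\|w^{(0)}-w^*\|^2}{\gamma\beta hT}+\frac{hrd}{\gamma\beta}+\frac d{\gamma^2}\Big(\frac h\alpha+\frac h\beta+\eta_L\tau\Big)^2\right].$$

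**Remark 4.** With the learning rates $\eta_L=1/(\tau\sqrt{Td})$ and $\eta=\tau$ of Jin et al. (2023), the bound is $O(1/\sqrt T)$. The budget $B_l$ is constrained only by the gradients at $w^*$.

**Theorem 4.** *Let $M\ge3$ and $L/\mu>3+2\sqrt2$. There exist quadratics, a point $x^\circ$ and constants $\rho,c_0$ as in Theorem 2 such that the following holds. Fix any $K,\tau,B_l,B_g,\eta,\eta_L$ and $\mathcal C$. Run EF-SparsignSGD with exact gradients from any point with $\|w^{(0)}-Rx^\circ\|_\infty\le\rho R$. With probability tending to one as $R\to\infty$,*
$$\|w^{(t)}\|_\infty\ge c_0(R+\beta ht)\qquad\text{for all }t\ge0.$$
*The Hessians can be chosen within $3\lambda/\sqrt M$ of one another.*

**Remark 5.** Rounding the probabilities therefore differs in an essential way from norm clipping. For convex losses with a common minimizer, a rescaled local gradient has a nonnegative inner product with $w-w^*$, whatever the condition number. Entrywise saturation does not preserve this property.

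## 6 Conclusion

We determined the condition numbers up to which the two sparsign algorithms tolerate saturation. For majority vote the threshold falls toward $3$ as participation grows, while error feedback at the server keeps it at $3+2\sqrt2$. The counterexamples use fixed compression budgets, distant initial points and a very large dimension. The thresholds in a fixed dimension, the behavior exactly at the threshold, and the cases $M=2$ and, for majority vote, $M=4$ are not settled here.

## A Proofs

Throughout, we translate the problem so that $w^*=0$.

### A.1 Proof of Lemma 1

Fix $s>M/2$. Consider testing, with equal priors, whether $s$ or $M-s$ workers hold $+1$, from a sample of size $K$. If $n>K/2$ sampled workers hold $+1$, the two likelihoods satisfy
$$\binom sn\binom{M-s}{K-n}\ge\binom{M-s}n\binom s{K-n},$$
because $\binom an/\binom a{K-n}$ increases with $a\ge n$. Hence majority vote with random tie-breaking is an optimal test. Its success probability is $(1+\Phi_K(s))/2$.

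A test may discard a sample, so
$$2s/M-1=\Phi_1(s)\le\Phi_2(s)\le\dots\le\Phi_M(s)=1.$$
This gives the first claim. The second holds by definition for $s>M/2$. For $s\le M/2$, antisymmetry gives $1+\Phi_K(s)\le2s/M$, and $\theta_{M,K}\le1/2$. ∎

### A.2 Proof of Theorem 1

Write $\theta=\theta_{M,K}$ and $r=(\zeta+1/B)/\lambda$. Condition on the current iterate $w$, and draw a mini-batch for every worker, whether selected or not. Put
$$Y_m=\frac{\nabla f_m(w;\xi_m)-\nabla f_m(0;\xi_m)}\lambda,$$
and let $H$ be the expected vote given these mini-batches.

Consider a coordinate with $w_i\ge0$. Let $s$ be the number of workers that are not certain to send $+1$. Then $H_i\ge\Phi_K(M-s)=-\Phi_K(s)$. Each of these workers has $Y_{m,i}\le r$, and therefore $(Y_{m,i}-w_i)^2\ge w_i^2-2rw_i$. By Lemma 1,
$$\frac1M\sum_m(Y_{m,i}-w_i)^2\ge\frac sMw_i^2-2r|w_i|\ge\theta\big(w_i^2-w_i|w_i|H_i\big)-2r|w_i|.$$
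By symmetry, the resulting bound also holds for $w_i<0$. Summing over $i$ and using (1) and $\theta\ge1/4$ gives
$$\sum_iw_i|w_i|H_i\ge\gamma\|w\|^2-8r\|w\|_1.$$

Let $V(w)=\frac13\|w\|_3^3$. Each coordinate moves by at most $\eta$, so Taylor's formula and Young's inequality yield
$$\begin{aligned}\mathbb E\,V(w^{(t+1)})-V(w)&\le-\eta\gamma\|w\|^2+\eta(8r+\eta)\|w\|_1+\frac{\eta^3d}3\\&\le-\frac{\eta\gamma}2\|w\|^2+\frac{\eta d(8r+\eta)^2}{\gamma}.\end{aligned}$$
Summing over $t$ completes the proof. ∎

### A.3 Proof of Theorem 2

Let $M\ge3$. Set $p=1$ if $M$ is odd and $p=2$ if $M$ is even. Write $\Phi=\Phi_K$ and $v=\Phi((M+p)/2)>0$. In the following lemmas, we assume that some integer $s_*\in(M/2,M]$ satisfies
$$\delta^2>\max\Big\{\frac{s_*}{M(1+\Phi(s_*))},\ \frac pM\Big\}.\tag{2}$$
We first work in continuous time and allow the coordinates to have different speeds.

**Definition 3.** Let $G_1,\dots,G_M$ be matrices and let $\sigma_a>0$ be speeds. Put $\varrho(t)=\rho t^{2/3}$. A *$\rho$-trajectory* is a Lipschitz path $u$, on a time interval starting at $5$, with the following property. For almost every $t$, every coordinate $a$, every $\varsigma=\pm1$ and every $0\le s\le M$,
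$$\varsigma(G_mu)_a\ge\varrho(t)\text{ for at least }s\text{ workers}\quad\Longrightarrow\quad\varsigma\dot u_a\le-\sigma_a\Phi(s).$$

Taking $s=0$ shows that $|\dot u_a|\le\sigma_a$. For two coordinates of equal speed, the antisymmetry of $\Phi$ gives the comparison rule
$$\#\{m:(G_mu)_a\ge\varrho\}\ge\#\{m:(G_mu)_{a'}>-\varrho\}\quad\Longrightarrow\quad\dot u_a\le\dot u_{a'}.\tag{3}$$

Lemma 2 builds the cascade, and Lemma 3 builds a clock that schedules it. Lemma 4 combines them in $M$ symmetric matrices. Lemmas 5 and 6 return to the discrete algorithm.

**Lemma 2 (Cascade).** *There are $\delta_0<\delta$, $q\in(0,1)$ and $D_1\in(\frac1{1+\Phi(s_*)},1)$ with the following property. For every $J\ge1$, there are a finite set $\Omega$, symmetric matrices $E_m$ indexed by $\{0,\dots,J\}\times\Omega$ with $\|E_m\|\le\delta_0$, and a Lipschitz vector function $X$ of $\vartheta\in(\mathbb R/\mathbb Z)^J$ such that:*

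1. *$X_{0,\omega}=1$, $|X_{j,\omega}|\le q^j$, and $X_{j,\omega}$ depends only on $\vartheta_1,\dots,\vartheta_j$.*
2. *Each $\omega$ has a set $W_\omega$ of $s_*$ workers and a set $O_\omega\subset\mathbb R/\mathbb Z$ of measure greater than $D_1$. If $j<J$, $m\in W_\omega$ and $\vartheta_{j+1}\in O_\omega$, then $((I+E_m)X)_{j,\omega}=0$.*
3. *$(E_mX)_{J,\omega}=0$.*

*If $s_*=M$, the matrices $E_m$ can be taken equal.*

*Proof.* By (2), we can choose integers $l<n$ and $q\in(0,1)$ such that $D=l/n>1/(1+\Phi(s_*))$ and
$$\delta_0^2:=\frac{s_*}M\Big(D^2+\frac{nD(1-D)}{(n-1)q^2}\Big)<\delta^2.$$
Fix $D_1$ strictly between $1/(1+\Phi(s_*))$ and $D$.

Let $\Omega$ consist of all tuples $\omega=(\chi_1,\dots,\chi_J,P,W)$, where $\chi_i\in\{\pm1\}^n$, $P$ is an $l$-subset of $[n]$, and $W$ is an $s_*$-subset of the workers. In this proof, inner products on $\mathbb R^\Omega$ use the uniform probability measure. This affects neither symmetry nor operator norms.

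Let $\mathcal D_j\subset\mathbb R^\Omega$ be the span of the orthonormal functions $\chi_1(\phi_1)\cdots\chi_j(\phi_j)$, where $\phi_1,\dots,\phi_j\in[n]$. Every $f\in\mathcal D_{j+1}$ has a unique expansion $f=\sum_\phi f_\phi\,\chi_{j+1}(\phi)$ with $f_\phi\in\mathcal D_j$. Define
$$\mathcal Tf=\frac1q\sum_\phi f_\phi\,(\mathbf 1_{\phi\in P}-D).$$
This has mean zero over $P$. The covariance matrix of $(\mathbf 1_{\phi\in P})_\phi$ has norm $nD(1-D)/(n-1)$, so
$$\|\mathcal Tf\|^2\le\frac{nD(1-D)}{(n-1)q^2}\|f\|^2.$$

On the subspace $\mathcal D_0\times\dots\times\mathcal D_J$, set
$$(E_mu)_j=-\mathbf 1_{m\in W}\,(Du_j+\mathcal Tu_{j+1})\quad(j<J),\qquad(E_mu)_J=0.$$
The two terms in parentheses are orthogonal and independent of $W$. Thus $\|E_mu\|\le\delta_0\|u\|$. For $u,u'$ in this subspace, we also have
$$\langle u',E_mu\rangle=-\frac{s_*D}M\sum_{j<J}\langle u_j',u_j\rangle,$$
which is symmetric in $u$ and $u'$.

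Krein's extension theorem (Krein, 1947; see also Davis et al., 1982) states that a linear map from a subspace into the ambient Euclidean space, symmetric on that subspace, has a symmetric extension with the same norm. We extend each $E_m$ in this way.

Finally, let $\pi$ be a Lipschitz loop in the probability simplex on $[n]$ that rests at each vertex for a time greater than $D_1/l$. This is possible because $nD_1/l<1$. Set
$$X_{j,\omega}(\vartheta)=q^j\prod_{i\le j}\Big(\sum_\phi\chi_i(\phi)\,\pi_\phi(\vartheta_i)\Big).$$
Then $X_j\in\mathcal D_j$, and for $j<J$,
$$((I+E_m)X)_{j,\omega}=X_{j,\omega}\Big(1-\mathbf 1_{m\in W}\sum_{\phi\in P}\pi_\phi(\vartheta_{j+1})\Big).$$
Take $W_\omega=W$, and let $O_\omega$ be the set of times at which $\pi$ rests at a vertex in $P$. ∎

**Lemma 3 (Clock).** *Let $r_a$ be finitely many Lipschitz functions on $(0,\infty)$ with $r_a(16t)=16r_a(t)$, and let $\iota>0$. On some Euclidean space, there are linear forms $h_b$ (one per coordinate) and $\tilde r_a$, a point $y^\circ$ with $\|y^\circ\|_\infty\le5$, and $\rho_1>0$ with the following property.*

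*Suppose that a Lipschitz path $y$ satisfies $\|y(5)-y^\circ\|_\infty\le\rho_1$ and $|\dot y_b|\le1$, and that $\dot y_b=\operatorname{sign}h_b(y)$ whenever $|h_b(y)|\ge\rho_1t^{2/3}$. Then $|\tilde r_a(y(t))-r_a(t)|\le\iota t$ for all $a$, as long as the path is defined.*

*Proof.* Start with three coordinates, with initial value $(1,-3,5)$ and forms
$$h_1=y_1-3y_2,\qquad h_2=3y_1+y_2,\qquad h_3=y_3.$$
Put $z=(h_1,h_2)$, so that $\dot z=(\dot y_1-3\dot y_2,\ 3\dot y_1+\dot y_2)$.

*The nominal path.* For $\rho_1=0$, we have $y_3=t$. The point $z$ moves linearly from $(10,0)$ at time $5$ to $(0,20)$ at time $10$. It continues by quarter turns, each of which doubles both time and radius. Hence $z/t$ runs once around the square $|z_1|+|z_2|=2$ when $t$ is multiplied by $16$. Extend this nominal path to $(0,\infty)$ by self-similarity.

*Perturbed paths.* Suppose that at time $t_k$, after rotation, $z$ is within $3\varrho_k$ of $(2R_k,0)$ in each coordinate. Here $\varrho_k=\rho_1t_k^{2/3}$ and $t_k/2\le R_k\le2t_k$. This holds for $t_0=R_0=5$. On $[t_k,4t_k]$, the threshold $\rho_1t^{2/3}$ is at most $3\varrho_k$.

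While $z_1\ge3\varrho_k$, we have $\dot z_2\ge2$. Thus $z_2\ge3\varrho_k$ after a time of at most $3\varrho_k$. The velocity is then $(-2,4)$ until $z_1=3\varrho_k$. Call this time $t_{k+1}$, and put $2R_{k+1}=z_2(t_{k+1})$. With absolute constants,
$$R_{k+1}=2R_k+O(\varrho_k),\qquad t_{k+1}=t_k+R_k+O(\varrho_k).$$
Since $\sum_k2^{-k/3}<\infty$, induction shows that both $R_k$ and $t_k$ equal $2^k(5+O(\rho_1))$ when $\rho_1$ is small. Also $y_3=t+O(\rho_1)$. The first three coordinates therefore stay within $O(\rho_1t)$ of the nominal path.

*Further coordinates.* Let $h_b$ be a linear form in $(z,y_3)$ whose zero line in the plane $y_3=1$ meets the square in two points. Add a coordinate with this form and with nominal path $y_b(t)=\int_0^t\operatorname{sign}h_b$. On a perturbed path, $\dot y_b$ differs from its nominal value only when the nominal value of $|h_b|$ is $O(\rho_1t)$. By self-similarity, these times occupy a fraction $o(1)$ of $[0,t]$ as $\rho_1\to0$, uniformly in $t$. So the error in $y_b$ is $o(1)t$.

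Take two points on one side of the square, and join each to the midpoint of the opposite side. With suitable orientations, the sign functions of the two lines differ by twice the indicator of the segment between the points. Linear combinations of nominal paths $y_b$ therefore include every continuous function $r$ that satisfies $r(16t)=16r(t)$ and is piecewise linear on $[5,80]$.

Choose such an interpolant within $\iota t/2$ of each $r_a$. Add the finitely many coordinates needed to represent these interpolants, and take $\rho_1$ small. ∎

**Lemma 4 (Robust Escape).** *There are symmetric matrices $G_m$ with $\|G_m-I\|\le\delta$, rational speeds, a point $u^\circ$ and $\rho>0$ such that every $\rho$-trajectory with $\|u(5)-u^\circ\|_\infty\le\rho$ satisfies $\|u(t)\|_\infty\ge t/2$. If $s_*=M$, we can also ensure that $\|G_m-G_{m'}\|\le3/\sqrt M$.*

*Proof.* Parameters are chosen in the order in which they appear, and $\rho$ is chosen last.

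**Main coordinates.** Take $q$ and $D_1$ from Lemma 2, and put $\gamma_0=D_1(1+\Phi(s_*))-1>0$. Fix a small $\varepsilon>0$ and then a large $J$, as specified after (6). Lemma 2 gives the main coordinates $a=(j,\omega)$. Put $\nu=16q^J$, and choose $\Gamma\ge32$ with $\Gamma\ge16\max_m\|I+E_m\|_{\infty\to\infty}$. Define the reference path and the scaled errors by
$$r(t)=t\,X(N_1\log_{16}t,\dots,N_J\log_{16}t),\qquad e_a=\Gamma(u_a-r_a).$$

Choose the speeds $\sigma_j$ of the levels and the integers $N_j$ in the order $\sigma_0,N_1,\sigma_1,\dots,N_J,\sigma_J$, so that
$$|\dot r_{j,\omega}|\le\gamma_0\sigma_j,\qquad N_{j+1}\ge24\Gamma\sigma_j/\nu,\qquad16^{-1/N_{j+1}}|O_\omega|\ge D_1.\tag{4}$$
This is possible because level $j$ of $r$ depends only on $N_1,\dots,N_j$.

For $j<J$, call $(j,\omega)$ *open* when $N_{j+1}\log_{16}t\in O_\omega$. Level $J$ is always open. During one period of $N_{j+1}\log_{16}t$, its derivative varies by the factor $16^{1/N_{j+1}}$. By (4), the coordinate is open for at least a fraction $D_1$ of each period. An incomplete period ending at $t_2$ has length at most $3t_2/N_{j+1}$. Hence
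$$\text{open time in }[t_1,t_2]\ \ge\ D_1(t_2-t_1)-3t_2/N_{j+1}.\tag{5}$$

**Relay units.** Identify the workers with $\mathbb Z_M$. A relay unit $b$ consists of $M$ coordinates $u_{b,c}$, $c\in\mathbb Z_M$, with a common speed $\sigma_b$ and mean $\bar u_b$. It has a width $H_b>0$ and a linear form $\ell_b$ in the main coordinates and the unit means. We use two kinds of unit.

- *Clock units.* Apply Lemma 3 to $r$ with $\iota=\nu/(16\Gamma)$, and create one unit for each clock coordinate. Give these units a small common speed $\sigma_{\rm c}$. Set $y_b=\bar u_b/(v\sigma_{\rm c})$, $\ell_b=-h_b(y)$ and $H_b=16\sigma_{\rm c}$.
- *Feedback units.* For each $a=(j,\omega)$, create a unit $b=b(a)$ with
$$\ell_b=\bar u_b-\frac\Gamma\varepsilon\big(u_a-\tilde r_a(y)\big),\qquad H_b=16\Big(\frac\nu\varepsilon+\varepsilon q^j\Big).$$
The speeds already chosen bound the time derivative of the subtracted term. Choose $\sigma_b$ so that $v\sigma_b$ exceeds this bound.

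At the initial point $u^\circ$, the main coordinates equal $r(5)$, the coordinates within each unit agree, $y=y^\circ$, and $\ell_b=0$ for every feedback unit.

**The matrices.** Fix $\psi:\mathbb Z_M\to\{-1,0,1\}$ with $\psi(0)=1$, exactly $p$ zeros, and sum zero. Call worker $m$ a *pivot* of $(b,c)$ if $c\in Z_m:=\{c:\psi(c-m)=0\}$.

Let $Q_m$ be the symmetric $M\times M$ matrix whose $(c,c')$ entry is $-1/M$ if $c$ or $c'$ lies in $Z_m$, and is $p/(M(M-p))$ otherwise. Its range is spanned by $\mathbf 1$ and $\mathbf 1_{Z_m}$. Since $Q_m\mathbf 1=-\mathbf 1_{Z_m}$ and $Q_m\mathbf 1_{Z_m}=-\frac pM\mathbf 1$, we have $\|Q_m\|=\sqrt{p/M}$. Its absolute row sums are at most one.

Let $\bar u_0$ be the mean of the main coordinates of level $0$. Let $\ell_b^m$ be $\ell_b$ with every unit mean $\bar u_{b'}$ replaced by $u_{b',m}$. Define the symmetric matrix $G_m$ by
$$\begin{aligned}\tfrac12u^\top G_mu={}&\tfrac12\|u\|^2+\tfrac12u_{\rm main}^\top E_mu_{\rm main}+\tfrac12\sum_bu_b^\top Q_mu_b\\&+\varepsilon\sum_au_a\,u_{b(a),m}+\bar u_0\sum_{b,c}\psi(c-m)H_b\,u_{b,c}+\varepsilon'\sum_b\sum_{c\in Z_m}u_{b,c}\,\ell_b^m(u).\end{aligned}\tag{6}$$

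The first line differs from the identity by a block diagonal matrix of norm at most $\max\{\delta_0,\sqrt{p/M}\}<\delta$. In the second line, the first term has norm $\varepsilon$. The squared norm of the second term is at most
$$\frac M{|\Omega|}\sum_bH_b^2\le512M\Big(\frac{(J+1)\nu^2}{\varepsilon^2}+\frac{\varepsilon^2}{1-q^2}\Big)+256M\sigma_{\rm c}^2\cdot\#\{\text{clock units}\}.$$
Choosing $\varepsilon$, $J$, $\sigma_{\rm c}$ and $\varepsilon'$ in this order makes the norm of the second line as small as we wish. This gives $\|G_m-I\|\le\delta$. If $s_*=M$, the $E_m$ are equal, and $2\sqrt{p/M}<3/\sqrt M$ gives the additional claim.

**The invariant.** We show that the trajectory always satisfies
$$|e_a|\le\nu t\ \text{ for all main coordinates},\qquad\varepsilon|u_{b,c}|\le2\nu t\ \text{ for all feedback units}.\tag{7}$$
For small $\rho$, these bounds are strict at $t=5$. By continuity, it suffices to show that they remain strict on any interval $[5,t_*]$ on which they hold.

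On such an interval, $|u_{j,\omega}|\le2q^jt$ and $\bar u_0\ge t/2$. The speed limit gives $|u_{b,c}|\le2\sigma_{\rm c}t$ for clock units. We take $\varepsilon'$ so small that two further conditions hold:

- Under these bounds, the last term of (6) contributes at most $t\min\{\nu/24,\min_bH_b/8\}$ to any entry of $G_mu$.
- The absolute coefficients of each $\varepsilon'\ell_b$ sum to at most $1/2$.

Below, the constants in $O(\cdot)$ depend on the construction, but not on $\rho$ or $t$.

*Step 1: the non-pivots cancel.* For $c\notin Z_m$, the bounds above give
$$\big|(G_mu)_{b,c}-\psi(c-m)H_b\bar u_0\big|\le H_bt/4+H_bt/8.$$
This entry therefore has sign $\psi(c-m)$ and magnitude at least $H_bt/8\ge\varrho(t)$. At every relay coordinate, $(M-p)/2$ non-pivots are on each side. In particular, $|\dot u_{b,c}|\le v\sigma_b$.

*Step 2: each unit acts as a relay.* Since $m\notin Z_m$, a pivot has exactly
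$$(G_mu)_{b,c}=u_{b,c}-\bar u_b+\varepsilon'\ell_b^m(u).\tag{8}$$
Let $\Sigma(t)=\max_{b,c,c'}(u_{b,c}-u_{b,c'})$. Suppose that $\Sigma\ge4\varrho$, and consider a maximizing triple. By (8), every pivot value at $(b,c)$ exceeds every pivot value at $(b,c')$ by at least $\Sigma/2\ge2\varrho$. So either all of the former are at least $\varrho$, or all of the latter are at most $-\varrho$.

By Step 1 and (3), $\dot\Sigma\le0$ at almost all such times. Since $\varrho$ increases and $\Sigma(5)\le2\rho$, we obtain $\Sigma(t)\le4\varrho(t)$. Equation (8) now shows that, for some constant $C$,
$$|\ell_b(u)|\ge C\varrho(t)\quad\Longrightarrow\quad\dot{\bar u}_b=-v\sigma_b\operatorname{sign}\ell_b(u).\tag{9}$$

*Step 3: the feedback units report the errors.* For small $\rho$, Step 1 and (9) show that $y$ satisfies the hypotheses of Lemma 3. Hence $\Gamma|\tilde r_a(y)-r_a|\le\nu t/16$. For a feedback unit, (9) and the choice of $\sigma_b$ make $|\ell_b|$ decrease whenever it exceeds $C\varrho$. Thus $\ell_b=O(\varrho)$, and
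$$|\varepsilon u_{b(a),c}-e_a|\le\nu t/16+O(\varrho)\le\nu t/8.\tag{10}$$
This makes the second bound in (7) strict.

*Step 4: the main coordinates follow the reference.* Let $a=(j,\omega)$ be open, and let $m\in W_\omega$. By Lemma 2, $|((I+E_m)r)_a|\le q^Jt=\nu t/16$. Replacing $r$ by $u_{\rm main}$ changes this entry by at most $\nu t/16$, by the choice of $\Gamma$. The term of (6) containing $\bar u_0$ contributes $O(\varrho)$, because $\psi$ sums to zero and $\Sigma\le4\varrho$. Together with (10),
$$|(G_mu)_a-e_a|\le\Big(\frac1{16}+\frac1{16}+\frac18+\frac1{24}\Big)\nu t+O(\varrho)\le\frac{\nu t}3.$$

Suppose that $\varsigma e_a\ge\nu t/2$. At open times, the $s_*$ workers in $W_\omega$ then force $\varsigma\dot u_a\le-\sigma_j\Phi(s_*)$. At other times, $\varsigma\dot u_a\le\sigma_j$.

If $\varsigma e_a(t_2)>\nu t_2/2$, let $t_1$ be the last earlier time with $\varsigma e_a(t_1)=\nu t_1/2$. By (4) and (5),
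$$\begin{aligned}\varsigma e_a(t_2)&\le\frac{\nu t_1}2+\Gamma\sigma_j\Big[(1+\gamma_0)(t_2-t_1)-(1+\Phi(s_*))\Big(D_1(t_2-t_1)-\frac{3t_2}{N_{j+1}}\Big)\Big]\\&\le\frac{\nu t_1}2+\frac{6\Gamma\sigma_jt_2}{N_{j+1}}\le\frac34\nu t_2.\end{aligned}$$
For $j=J$, the same computation holds without the terms in $N_{j+1}$.

Both bounds in (7) are therefore strict, so they hold at all times. In particular, $\|u(t)\|_\infty\ge\bar u_0(t)\ge t/2$. ∎

**Lemma 5 (Unit Speeds).** *There are symmetric matrices $A_m$ with $\|A_m-I\|\le\delta$, a point $x^\circ$ and constants $\rho,c_1>0$ such that every $\rho$-trajectory with unit speeds and $\|x(5)-x^\circ\|_\infty\le\rho$ satisfies $\|x(t)\|_\infty\ge c_1t$. Moreover, $\|A_m-A_{m'}\|=\|G_m-G_{m'}\|$.*

*Proof.* Replace each coordinate $a$ of Lemma 4, main or relay, by $k\sigma_a^2$ copies. Here $k$ is chosen to make all these numbers integers. Let $U$ be the isometry that sends the $a$-th basis vector to the normalized indicator of its copies. Set $A_m=I+U(G_m-I)U^\top$. The claims about norms follow.

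Let $\bar x_a$ be the mean of the copies of $a$, and put $u_a=\sigma_a\bar x_a$. For a copy $i$ of $a$,
$$(A_mx)_i=x_i-\bar x_a+(G_mu)_a/\sigma_a.$$
Take $x_i^\circ=u_a^\circ/\sigma_a$. For two copies $i,i'$ of $a$, every worker has $(A_mx)_i-(A_mx)_{i'}=x_i-x_{i'}$. By (3), $|x_i-x_{i'}|\le2\varrho(t)$ at all times.

Consequently, $\varsigma(G_mu)_a\ge3\sigma_a\varrho$ implies $\varsigma(A_mx)_i\ge\varrho$ for every copy $i$. Thus $u$ is a $(3\rho\max_a\sigma_a)$-trajectory of the system in Lemma 4. That lemma applies when $\rho$ is small. ∎

**Lemma 6 (Discrete Time).** *Let $\tilde w^{(k+1)}=\tilde w^{(k)}-\eta_kY^{(k)}$, with deterministic $0<\eta_k\le\eta$ and $\|Y^{(k)}\|_\infty\le C_1$. Let $\mathbb E_k$ denote expectation given the past. Suppose that for some constant $C_2$ and all $k,i,\varsigma,s$,*
$$\varsigma(A_m\tilde w^{(k)})_i\ge C_2\text{ for at least }s\text{ workers}\quad\Longrightarrow\quad\varsigma\,\mathbb E_kY_i^{(k)}\ge\Phi(s).$$
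*If $\|\tilde w^{(0)}-Rx^\circ\|_\infty\le\rho R$, then with probability tending to one as $R\to\infty$,*
$$\|\tilde w^{(k)}\|_\infty\ge\frac{c_1}2\Big(5R+\sum_{k'<k}\eta_{k'}\Big)\qquad\text{for all }k.$$

*Proof.* Put
$$t_k=5+\frac1R\sum_{k'<k}\eta_{k'},\qquad\mathcal N_k=\frac1R\sum_{k'<k}\eta_{k'}\big(Y^{(k')}-\mathbb E_{k'}Y^{(k')}\big).$$
Define $x(t_k)=\tilde w^{(k)}/R+\mathcal N_k$ and interpolate linearly. Then $\dot x=-\mathbb E_kY^{(k)}$ on $(t_k,t_{k+1})$.

For any $\rho'>0$, the maximal Azuma–Hoeffding inequality gives
$$P\Big(\max_{k:\,t_k\le2^{n+1}}\|\mathcal N_k\|_\infty>\rho'2^{2n/3}\Big)\le2d\exp\Big(-\frac{\rho'^2R\,2^{n/3}}{16C_1^2\eta}\Big).$$
The sum over $n\ge2$ tends to zero as $R\to\infty$. Outside these events,
$$\|x(t)-\tilde w^{(k)}/R\|_\infty\le\rho't^{2/3}+C_1\eta/R\qquad\text{for }t\in[t_k,t_{k+1}].$$
Take $\rho'$ small and $R$ large. Then $\varsigma(A_mx(t))_i\ge\rho t^{2/3}$ implies $\varsigma(A_m\tilde w^{(k)})_i\ge\rho R/2\ge C_2$. Hence $x$ is a $\rho$-trajectory with unit speeds, and Lemma 5 gives the claim. ∎

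*Proof of Theorem 2.* Let $s_*$ attain the minimum in Definition 2. For $M\ge3$ and $M\ne4$, Lemma 1 gives
$$\frac pM\le\frac{\lfloor M/2\rfloor+1}{2M}\le\theta_{M,K}<\delta^2,$$
so (2) holds. Take $f_m(w)=\frac\lambda2w^\top A_mw$. Its Hessian eigenvalues lie in $[\lambda(1-\delta),\lambda(1+\delta)]=[\mu,L]$.

A selected worker with $\varsigma(A_mw)_i\ge1+1/(\lambda B)$ sends $\varsigma$ with certainty. If $s$ workers satisfy this inequality, then $\varsigma$ times the expected vote is at least $\Phi_K(s)$, whatever the others send. Apply Lemma 6 with $\tilde w=w$ and with $Y$ equal to the vote. ∎

### A.4 Proof of Theorem 3

Define the virtual iterate $\tilde w^{(t)}=w^{(t)}-h\tilde e^{(t)}$, so that $\tilde w^{(t+1)}=\tilde w^{(t)}-h\bar\Delta^{(t)}$. From $\|\tilde e^{(t+1)}\|\le\sqrt{1-\alpha}\,(\|\tilde e^{(t)}\|+\sqrt d)$, we get $\|\tilde e^{(t)}\|\le2\sqrt d/\alpha$. Therefore $w^{(t)}$ and all local iterates of round $t$ lie within
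$$\Lambda=(2h/\alpha+\eta_L\tau)\sqrt d\tag{11}$$
of $\tilde w^{(t)}$. We also need the following scalar inequality.

**Lemma 7.** *Let $|b|\le1$, and let $z$ be the projection of $b+y$ onto $[-1,1]$. For all real $x$,*
$$(y-x)^2\ge\tfrac12x^2-\big(\tfrac12x|x|+2x\big)z+2xb.$$

*Proof.* By symmetry, assume $x\ge0$. The right side equals $\frac12x^2(1-z)-2x(z-b)$. If $z=1$, this is nonpositive. If $z<1$, then $y\le z-b$, so $(y-x)^2\ge x^2-2x(z-b)$. The claim follows because $(1-z)/2\le1$. ∎

*Proof of Theorem 3.* Let $V(w)=\frac16\|w\|_3^3+r\|w\|^2$. Condition on the past, and write $\tilde w=\tilde w^{(t)}$. For a local step taken at $w'$ with mini-batch $\xi$, put
$$b=B_l\nabla f_m(0;\xi),\qquad Y=\frac{\nabla f_m(w';\xi)-\nabla f_m(0;\xi)}\lambda.$$
The mean $z$ of the compressed gradient is the entrywise projection of $b+Y/r$ onto $[-1,1]$. By (1) and (11), $\|Y-\tilde w\|\le\delta\|\tilde w\|+2\Lambda$.

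Apply Lemma 7 with $x=\tilde w_i/r$ and $y=Y_i/r$, and sum over $i$. This gives
$$\langle\nabla V(\tilde w),z\rangle\ge\tfrac12\|\tilde w\|^2-(\delta\|\tilde w\|+2\Lambda)^2+2r\langle\tilde w,b\rangle.$$
The mean of $b$ over the workers and their mini-batches is $B_l\nabla F(0)=0$. Since $\tau B_g\le1$, the outer compressor does not saturate. Summing over the $\tau$ local steps, we obtain
$$\langle\nabla V(\tilde w),\mathbb E\bar\Delta^{(t)}\rangle\ge\beta\big(\gamma\|\tilde w\|^2-3\Lambda\|\tilde w\|-4\Lambda^2\big).$$
Because $\|\bar\Delta^{(t)}\|_\infty\le1$, Taylor's formula yields
$$\mathbb EV(\tilde w^{(t+1)})\le V(\tilde w)-h\beta\Big[\gamma\|\tilde w\|^2-\Big(3\Lambda+\frac{h\sqrt d}{2\beta}\Big)\|\tilde w\|-4\Lambda^2-\frac{hrd}\beta-\frac{h^2d}{6\beta}\Big].$$
Young's inequality bounds the term linear in $\|\tilde w\|$ by $\frac\gamma2\|\tilde w\|^2+\frac1{2\gamma}\big(3\Lambda+\frac{h\sqrt d}{2\beta}\big)^2$. Summing over $t$ and using $\|w^{(t)}\|^2\le2\|\tilde w^{(t)}\|^2+2\Lambda^2$ completes the proof. ∎

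### A.5 Proof of Theorem 4

Use the construction of Section A.3 with $\Phi(s)=\Phi_1(s)=2s/M-1$ and $s_*=M$. Condition (2) holds for every $M\ge3$, because $\delta^2>1/2\ge p/M$. Take $f_m(w)=\frac\lambda2w^\top A_mw$. By Lemmas 4 and 5, the Hessians are within $3\lambda/\sqrt M$ of one another.

The bound (11) holds for all parameters. Suppose that $\varsigma(A_m\tilde w^{(t)})_i\ge C_2:=1+2\Lambda+1/(\lambda B_l)$. Since $\|A_m\|\le2$, all $\tau$ compressed local gradients of worker $m$ equal $\varsigma$ in coordinate $i$. Its message then has mean $\varsigma\beta$ in that coordinate.

Every other message entry has mean in $[-\beta,\beta]$. So if $s$ workers satisfy the inequality, uniform sampling gives
$$\varsigma\,\mathbb E_t\bar\Delta_i^{(t)}\ge\beta(2s/M-1)$$
for every $K$. Apply Lemma 6 with $Y^{(t)}=\bar\Delta^{(t)}/\beta$ and step size $\beta h$. Since $\|w^{(t)}-\tilde w^{(t)}\|\le\Lambda$, the claim follows with $c_0=c_1/2$. ∎
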